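# The Canadian Traveler versus a Clairvoyant in Worse Weather

Claude

*Autonomous unpublished manuscript*

## Abstract

A Canadian traveler must cross a road network and learns that a road is blocked only on arriving at it. When the possible maps are listed explicitly, the optimal policy can be approximated within a polylogarithmic factor. That guarantee is lost once roads fail independently. We prove guarantees for independent failures on every undirected network by comparing with a traveler in worse weather, for whom a road that survives with probability $p$ survives only with probability $p^L$.

For every $L\ge1$, a randomized polynomial-time policy on $N$ sites has expected cost $O(N^{1/L})$ times that of a *clairvoyant* in the worse weather. No policy achieves a smaller exponent. The factor is constant at $L=\log N$, and $1+\epsilon$ at $L=O(\epsilon^{-1}\log(N/\epsilon))$. When one of several listed maps is drawn and further roads then fail independently, we obtain a polylogarithmic factor against the Bayes-optimal policy at $L=\log^2N$. For polynomially bounded integer lengths, both results give polylogarithmic approximations with no change of weather for most failure rates, measured on a logarithmic scale.

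## 1 INTRODUCTION

In the Canadian Traveler Problem (CTP), each road of a known network is open with a given probability, and the traveler minimizes the expected distance driven to a destination [11]. Finding an optimal policy is PSPACE-hard [4]. Lim, Hsu and Lee [8] studied a Bayesian version (BCTP) whose prior is an explicit list of maps. Their algorithm, HSPD, hedges between heading for the destination and ruling out maps, and achieves a polylogarithmic approximation.

They also identified the limitation of this result. Independent failures generate exponentially many maps, so the guarantee can be vacuous for the original CTP and is very weak for templates perturbed by noise. To our knowledge, the best published approximation factor for independent failures on general networks is linear in their size.

This paper measures what the traveler's ignorance costs in terms of the failure rate. Replacing each survival probability $p_e$ by $p_e^L$ multiplies the rate $\ln(1/p_e)$ by $L$. We call this *$L$-fold weather*. For rare failures, it makes each failure about $L$ times as likely. We prove three results for undirected networks with $N$ sites.

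- **Independent roads.** A polynomial-time traveler pays $O(N^{1/L})$ times the expected cost of a clairvoyant, who sees the whole map in advance, in $L$-fold weather (Theorem 2). This is optimal up to a factor $O((\log N)^{1/L})$, even with unlimited computation (Theorem 1). Thus doubling the failure rate cuts the worst-case advantage of foresight from about $N$ to about $\sqrt N$, and a logarithmic increase cuts it to a constant.
- **Templates with failures.** Suppose one of $n$ listed maps is drawn and further roads fail independently. A polynomial-time traveler pays $N^{O(1/\sqrt L)}\operatorname{polylog}(N)(1+\log n)$ times the Bayes-optimal cost in $L$-fold weather (Theorem 3). The factor depends on the number of templates, although the number of maps may be exponential.
- **The same weather.** If lengths are polynomially bounded integers and all failure rates are scaled by a factor drawn log-uniformly from $[1,N]$, both policies are polylogarithmic approximations in the ordinary sense, with any fixed probability below one (Corollary 1).

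The first result rests on two ideas. One is to value each move in $L$-fold weather and take the $L$-th root. Under real observations this root does not decrease in expectation, so a chance of $1/N$ in the worse weather is worth $N^{-1/L}$ in reality.

The other is to let every site on the current route keep its own imagined history. In that history, Dijkstra's algorithm reached the site along the traveler's actual route. The value of the site then splits exactly among its possible successors. This lets us use one threshold at every depth, so losses do not compound along the route.

Theorems 2 and 3 compare with a weakened benchmark. They do not settle the worst-case approximability of CTP at a fixed failure rate.

## 2 RELATED WORK

Exact algorithms for CTP are known for directed acyclic graphs and for certain networks of disjoint paths [10]. Polychronopoulos and Tsitsiklis [12] give a factor bounded by the smaller of the number of sites and the number of maps. Against an adversary who blocks $k$ roads, the optimal deterministic competitive ratio is $2k+1$ [14]. The polylogarithmic guarantees of HSPD [8] and of adaptive submodular routing [9] take an explicit list of scenarios as input. Eyerich, Keller and Helmert [3] use sampled clairvoyant distances as a heuristic for independent roads.

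Angel, Benjamini, Ofek and Wieder [1] study the gap between the existence of short open paths and the ability to find them locally. They show that it is large on hypercubes and double trees, and absent on meshes. Theorem 2 bounds the corresponding gap for a traveler on every network.

Comparison with a handicapped optimum is known as resource augmentation [7]. Converting it into a guarantee for most parameter values follows Young's loose competitiveness [15]. Our Lemma 1 is the one-edge step of the percolation inequality $\Pr_{p^L}(A)\le\Pr_p(A)^L$ for increasing events [5, Theorem 2.38]. Charging a toll against the chance of success is in the spirit of Weitzman's search rule [13].

For templates, we borrow majority determinization and hedging from [8], the use of shallow trees from [16], and the recurrence over doubling budgets from [6, 9].

## 3 THE TRAVELER PROBLEM WITH INDEPENDENT FAILURES

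The network is an undirected graph $G=(V,E)$ with $N\ge4$ sites and $m$ roads. Road lengths are positive integers with sum $W$. A *map* is a set of open roads, and $\operatorname{dist}_X$ denotes distance in the map $X$. The traveler starts at $s$, must reach $t\ne s$, and sees the state of every road incident to each site it visits. States never change. A policy may be randomized, and it is *polynomial-time* if its total computation is polynomial in the input size. We write $\log$ for $\log_2$.

The prior consists of templates $E_1,\dots,E_n\subseteq E$, a distribution over them, and survival probabilities $p=(p_e)$. Nature draws a template $h$ and, independently, a set $Y$ that contains each road $e$ independently with probability $p_e$. The true map is
$$X=E_h\cap Y.$$
As in [8], the destination is always reachable: each template contains an $s$–$t$ path of roads with $p_e=1$. Taking $p\equiv1$ gives BCTP on undirected graphs. Taking $n=1$ and $E_1=E$ gives the original CTP.

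Let $\mathrm{OPT}(p)$ be the least expected cost of a policy. Depth-first search costs at most $2W$, so $1\le\mathrm{OPT}(p)\le2W$. For $n=1$, the clairvoyant's cost is
$$D(p)=\mathrm E\,\operatorname{dist}_Y(s,t)\le\mathrm{OPT}(p).$$
For real $L\ge1$, the $L$-fold weather has survival probabilities $p^L=(p_e^L)$ and the same distribution over templates.

We write $O$ for the road states observed so far. For a partial assignment $\sigma$ of road states, $\omega\sim(\sigma,q)$ is the map that follows $\sigma$ where it is defined and opens every other road $e$ independently with probability $q_e$.

### 3.1 Limits of the Comparison

**Theorem 1.** *For every $N\ge5$ and $L\ge1$, there is an instance with $n=1$ such that, with $k=N-2$,*
$$\mathrm{OPT}(p)\ge\tfrac1{12}(k/\ln k)^{1/L}\,D(p^L).$$

*Proof.* Join $s$ to $k$ sites by roads of length 1 that are always open. Join each of these sites to $t$ by a road of length 1 that survives with probability $a=(\ln k/k)^{1/L}$. Add an $s$–$t$ road of length $k$ that is always open. Then $D(p^L)\le2+k(1-\ln k/k)^k\le3$.

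Since $1/(2a)<k$, a traveler pays less than $1/(2a)$ only if one of the first $\lfloor1/(2a)\rfloor$ intermediate sites it visits has an open road to $t$. This has probability at most $1/2$. Hence $\mathrm{OPT}(p)\ge1/(4a)$. □

In particular, a constant factor against the clairvoyant requires $L=\Omega(\log N)$.

## 4 SEARCH IN IMAGINED WEATHER

### 4.1 Reaching One Site

The basic procedure is SEEK$(x,y,\Delta,\delta,r)$. The traveler stands at $x$ and looks for a path to $y\ne x$ of length at most $\Delta$. The vector $r$ gives the assumed survival probabilities, and $\delta\in(0,1)$ is a tolerance. Set
$$\theta=\frac\delta N,\qquad \eta=\frac{\theta}{4m+10},\qquad \kappa=2\Big(\frac{2N}{\delta}\Big)^{1/L}-1.$$

**The imagined search.** On a map $\omega$, run Dijkstra's algorithm from $x$ with fixed tie-breaking. After settling a site, it *reads* the roads from that site to unsettled sites. It stops on settling $y$, or when no unsettled site has tentative distance at most $\Delta$. Let $T(\omega)$ be the tree of settled sites. For $v\in T(\omega)$, define
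$$g(v,\omega)=\mathbf 1[y\text{ is in the subtree of }v]-\theta\cdot(\text{number of proper descendants of }v).$$

**Frames.** A *frame* is a pair $(v,\sigma)$, where $\sigma$ is a partial assignment under which the search settles $v$ without first reading an unassigned road. The roads read before $v$ is settled are *spent*. All other roads are *live*. The value of the frame is
$$\Gamma(v,\sigma)=\mathrm E_{\omega\sim(\sigma,r^L)}\,g(v,\omega)\le1.$$
The states of spent roads may be imaginary. They describe how competing routes fared, and the subtree of $v$ never uses them.

Suppose $\omega$ extends $\sigma$ and $c$ is a child of $v$ in $T(\omega)$. Let $\sigma[\omega,c]$ extend $\sigma$ by the states in $\omega$ of all roads read before $c$ is settled. Then $(c,\sigma[\omega,c])$ is a frame.

**Estimates.** Each call draws one sample of independent maps with survival probabilities $r^L$. Overwriting them by $\sigma$ gives the *sampled completions* of $\sigma$. The estimate $\hat\Gamma(v,\sigma)$ is the average of $g(v,\omega)$ over these completions. The *candidates* of $(v,\sigma)$ are the frames $(c,\sigma[\omega,c])$, where $\omega$ is a sampled completion and $c$ is a child of $v$ in $T(\omega)$.

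The traveler keeps a stack of frames, initially empty, with one frame for each site on its current route.

**Algorithm 1** SEEK

```
while the traveler is not at y do
    if the stack is empty then
        push the root frame (x, O)
        if its estimate is at most 2η then give up
    let (v, σ) be the top frame
    if its estimate is at most 2η then
        pop it; if v ≠ x, drive back along its entry road
    else
        push the candidate (c, σ') with the largest estimate
        drive along its tree road from v to c
        for each unobserved road e at c, one at a time, do
            add the state of e to O
            for each frame on the stack in which e is live do
                if e is blocked, assign it "blocked"
                else assign it the state that gives
                     this frame the larger estimate
```

Each frame decides separately whether to acknowledge an open road. This is needed because $\Gamma$ is not monotone: an open road may help a competing route.

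For the original CTP, the policy calls SEEK$(s,t,\Delta_j,\epsilon,p)$ with $\Delta_j=(1+\epsilon)^j$, for $j=0,1,\dots$, until it reaches $t$. If a call with $\Delta_j\ge W$ gives up, the policy finishes by depth-first search.

### 4.2 Hedging over Templates

With several templates, the policy works in rounds that start and end at $s$. The trip stops as soon as $t$ is visited.

At the start of a round, let $w$ be the posterior over templates. Let $\hat E$ consist of the roads that belong to templates of total weight at least $1/2$, and set $r_e=p_e\mathbf 1[e\in\hat E]$. Let $A_h$ be the set of unobserved roads on which $E_h$ and $\hat E$ differ. For $S\subseteq V$, define
$$F(S)=\sum_hw_h\min\Big\{1,\sum_{e\in A_h\text{ incident to }S}p_e\Big\},\qquad f(S)=\min\{1,\ \mathbf 1[t\in S]+F(S)\}.$$
The function $f$ is monotone and submodular. It rewards both reaching the destination and testing the majority template. To optimize it, we use the following result.

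**Submodular orienteering** ([2], as stated in [6, Theorem 3.1]). *For each fixed $\epsilon>0$, there is a polynomial-time algorithm with the following guarantee. Given a metric on at most $N$ points, a root, a nonnegative monotone submodular function and a budget $\Delta$, it returns a rooted path of length at most $\xi\Delta$ whose value is at least $1/\rho$ times that of any rooted path of length at most $\Delta$. Here $\xi=O(\log^{2+\epsilon}N)$ and $\rho=O(1)$.*

The policy uses the parameters
$$d=\min\{\lceil\sqrt L\rceil,\lceil\log N\rceil\},\qquad b=\lceil N^{1/d}\rceil,\qquad \delta=\frac1{100N^2},$$
$$\gamma=\frac{\delta^{d/L}}{12\rho},\qquad B=\frac{2(\kappa+1)db\xi}{\gamma},\qquad R=\Big\lceil\frac{1248(1+\ln n)}\gamma\Big\rceil.$$

A round plans a path through distinct sites $s=v_0,\dots,v_k$ on an imagined map. Visiting them in sequence would let one failure cut off all later sites, so we arrange them in a tree. The parent of an index $i>0$ is obtained by setting its lowest nonzero base-$b$ digit to zero. Since $k<b^d$, the tree has depth at most $d$. We call its edges *hops*.

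**Algorithm 2** HEDGE

```
for j = 0, ..., ⌈log W⌉ do
    run ROUND(2^j) R times
finish by depth-first search

procedure ROUND(Δ)
    compute w, r and f from O
    draw an imagined map ω ~ (O, r^L)
    find v_0, ..., v_k by orienteering for f with budget Δ,
        in the metric dist_ω on the component of s
    run VISIT(0), aborting before the distance exceeds BΔ
    return to s along roads already driven

procedure VISIT(i)
    for each child i' of i do
        if SEEK(v_i, v_i', dist_ω(v_i, v_i'), δ, r) succeeds then
            VISIT(i')
            drive back to v_i along the path found
```

## 5 ANALYSIS

We first show that the expected distance driven by SEEK is bounded in proportion to its chance of success. This gives the result for independent roads. We then show that a round of HEDGE makes progress whenever the benchmark is likely to finish within the round's budget.

### 5.1 Independent Roads

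Write $z_+=\max\{z,0\}$.

**Lemma 1.** *For $q\in[0,1]$, $L\ge1$ and real $z_0,z_1$,*
$$q\,(\max\{z_0,z_1\})_+^{1/L}+(1-q)\,(z_0)_+^{1/L}\ \ge\ \big(q^Lz_1+(1-q^L)z_0\big)_+^{1/L}.$$

*Proof.* Put $a_1=(\max\{z_0,z_1\})_+^{1/L}$ and $a_0=(z_0)_+^{1/L}$, so that $a_1\ge a_0\ge0$. Let $I$ be a Bernoulli variable with mean $q^L$. The right side is at most $\|a_0+(a_1-a_0)I\|_L$. By Minkowski's inequality, this is at most $a_0+(a_1-a_0)q$. □

**Lemma 2.** *For every frame with $v\ne y$,*
$$\Gamma(v,\sigma)=\mathrm E_{\omega\sim(\sigma,r^L)}\sum_{c\text{ child of }v\text{ in }T(\omega)}\big(\Gamma(c,\sigma[\omega,c])-\theta\big).\tag{1}$$

*Proof.* By definition, $g(v,\omega)=\sum_c(g(c,\omega)-\theta)$, where the sum is over the children of $v$. Fix a site $c$ and condition on a transcript of the search that ends with the settling of $c$. The transcript determines whether $c$ is a child of $v$. Roads that are neither read nor assigned remain independent with probabilities $r^L$. Thus the conditional expectation of $g(c,\omega)$ is $\Gamma(c,\sigma[\omega,c])$. Sum over $c$. □

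Call a sample *accurate* if, for every frame, the averages over sampled completions of $g(v,\omega)$ and, when $v\neq y$, of the sum in (1) are both within $\eta$ of $\Gamma(v,\sigma)$. There are at most $N3^m$ frames, and both quantities have absolute value at most $2N$. By Hoeffding's inequality, a sample of size $O(N^2\eta^{-2}(m+\log(N/\zeta)))$ is accurate with probability at least $1-\zeta$.

As a safeguard, a call that exceeds $2N^2$ moves or finds no candidate returns to $x$ and gives up. Both policies make polynomially many calls, so their cost never exceeds $W$ times a polynomial. We may take $\zeta$ exponentially small. Conditioning every sample on being accurate then changes the expected cost by at most $\epsilon$, even after including the error from sampling $r^L$ to polynomially many bits. Accuracy does not depend on unobserved roads. We assume it from now on.

**Lemma 3.** *On any true map, SEEK has the following properties.*

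1. *It drives only along open roads, and its stack always describes a simple path from $x$ of length at most $\Delta$.*
2. *Every non-root frame has value greater than $\theta-2\eta$ when pushed. The safeguard is never triggered.*
3. *If it gives up, the traveler is at $x$ and $\Pr_{\omega\sim(O,r^L)}[\operatorname{dist}_\omega(x,y)\le\Delta]\le\delta$.*

*Proof.* Every frame on the stack satisfies this invariant: a live road is assigned exactly when it has been observed, and is assigned "open" only if it is really open. The invariant holds for a new root and is preserved by observations. It passes to a candidate because the candidate's live roads are live in its parent and have the same assignments.

The tree road from $v$ to $c$ is live in the frame of $v$. It has been observed, since the traveler stands at $v$. By the invariant, it is really open. Spent assignments never change, so the search of the top frame reaches its site along the stack. This proves (1).

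If the top estimate exceeds $2\eta$, then the top value exceeds $\eta$, and the sample average of the sum in equation (1) is positive. Some candidate therefore has value greater than $\theta$. The chosen candidate has estimate greater than $\theta-\eta$ and value greater than $\theta-2\eta$.

Since $\theta-\eta>2\eta$, this frame cannot be popped before a new road is observed. Between visits to new sites, the procedure thus makes at most $N-1$ backward moves followed by at most $N-1$ forward moves. This proves (2).

On giving up, $\Gamma(x,O)\le3\eta$. The root has at most $N-1$ descendants, so the probability in (3) is at most $3\eta+(N-1)\theta\le\delta$. □

The next lemma is the main step.

**Lemma 4.** *Suppose that, given the history at the start of a call, the unobserved roads are open independently with probabilities $r$. Then*
$$\mathrm E[\text{distance driven by SEEK}]\le\kappa\,\Delta\,\Pr[\text{SEEK reaches }y].$$

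*Proof.* Fix the sample. When $k$ roads remain unobserved, give a frame of value $\Gamma$ the potential
$$\Psi=\big(\Gamma-(2k+3)\eta\big)_+^{1/L}\in[0,1].$$

We claim that observing a road $e$ does not decrease $\Psi$ in conditional expectation. If $e$ is spent in the frame, then $\Gamma$ is unchanged and $k$ decreases.

Otherwise $e$ is unassigned. Let $z_1$ and $z_0$ be the values of $\Gamma-(2k+3)\eta$ obtained by assigning $e$ open and blocked, with $k$ taken before the observation. The current potential is
$$\big(r_e^Lz_1+(1-r_e^L)z_0\big)_+^{1/L}.$$
If $e$ is blocked, the new potential is at least $(z_0)_+^{1/L}$. If $e$ is open, choosing by estimates loses at most $2\eta$, which the decrease of $k$ repays. The new potential is then at least $(\max\{z_0,z_1\})_+^{1/L}$. The road is open with probability $r_e$, so Lemma 1 proves the claim.

Let $\Lambda$ be the sum, over non-root frames on the stack, of $\Psi$ times the length of the frame's entry road. Let $Q$ be the distance driven in forward moves. A popped frame has $\Gamma\le3\eta$ and hence $\Psi=0$. By Lemma 3, a newly pushed non-root frame has
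$$\Psi\ge(\theta-(2m+5)\eta)^{1/L}=(\theta/2)^{1/L}.$$
Therefore $\Lambda-(\theta/2)^{1/L}Q$ is a submartingale over the sequence of pushes, pops and single observations. It starts at zero and runs for a bounded number of steps.

Let $P$ be the length of the final stack path, which is zero if the call gives up. At the end, $\Lambda\le P$. Thus $\mathrm EQ\le(2/\theta)^{1/L}\,\mathrm EP$. The total distance is $2Q-P$, so its expectation is at most $\kappa\,\mathrm EP$. Finally, $P\le\Delta$ on success. □

**Theorem 2.** *Let $n=1$, $L\ge1$ and $0<\epsilon\le1/2$. The policy of Section 4.1 runs in time polynomial in the input size and $1/\epsilon$. Its expected cost is at most*
$$(1+5\epsilon)\Big(2\big(2N/\epsilon\big)^{1/L}-1\Big)\,D(p^L).$$
*The factor is $O(N^{1/L})$ for $\epsilon=1/2$, and is $1+O(\epsilon)$ for $L\ge\epsilon^{-1}\ln(2N/\epsilon)$.*

*Proof.* By Lemma 3, a call with $\Delta_j\ge W$ cannot give up, since some $s$–$t$ path is always open. There are polynomially many calls, each taking polynomial time. Let $J$ be the index of the successful call. Applying Lemma 4 to each call bounds the expected cost by $\kappa\,\mathrm E\Delta_J$.

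Fix $j$ and put
$$M_j(O)=\Pr_{\omega\sim(O,p^L)}[\operatorname{dist}_\omega(s,t)>\Delta_j].$$
Opening a road cannot increase distances, and $p_e\ge p_e^L$. Hence $M_j(O)$ is a nonnegative supermartingale under real observations. If call $j$ gives up, then $M_j(O)\ge1-\epsilon$. Consequently
$$\Pr[J>j]\le M_j(\emptyset)/(1-\epsilon).$$

Let $J^*$ be the first index with $\Delta_{J^*}\ge\operatorname{dist}_\omega(s,t)$, for $\omega\sim(\emptyset,p^L)$. Then $M_j(\emptyset)=\Pr[J^*>j]$, and
$$\mathrm E\Delta_J=1+\sum_{j\ge0}(\Delta_{j+1}-\Delta_j)\Pr[J>j]\le\frac{\mathrm E\Delta_{J^*}}{1-\epsilon}\le\frac{1+\epsilon}{1-\epsilon}D(p^L).$$
The last fraction is at most $1+4\epsilon$. Sampling errors add at most $\epsilon\le\epsilon\kappa D(p^L)$. □

### 5.2 Templates

We couple the two kinds of weather. Let $Z$ contain each road $e$ with probability $p_e^{L-1}$, independently of everything else. Then $X\cap Z$ is distributed as the map in $L$-fold weather. Run an optimal policy $\pi^*$ for that weather on $X\cap Z$, and call its cost $C^*$. Thus $\mathrm EC^*=\mathrm{OPT}(p^L)$.

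A round with budget $\Delta$ is *promising* if $\Pr[C^*\le\Delta\mid\text{history}]\ge1/2$ at its start. Lemmas 6–8 condition on this history. Under the conditioning, $h\sim w$, while $Z$ and the unobserved part of $Y$ keep their laws and are independent of $h$ and of each other.

Define the *reference map* $\hat X$ to follow $O$ on observed roads and $\hat E\cap Y$ elsewhere. Then $\hat X\sim(O,r)$, and $X$ differs from $\hat X$ exactly on $A_h\cap Y$.

**Lemma 5.** *Suppose a bounded number of bits are inspected adaptively. Each has a weight in $[0,1]$, determined before its inspection, and equals 1 with conditional probability at most its weight. Let $H$ be the total inspected weight, and let $A$ be the event that some inspected bit equals 1. Then $\Pr[A]\le2\,\mathrm E\min\{1,H\}$. If the conditional probabilities equal the weights, then also $\mathrm E\min\{1,H\}\le2\Pr[A]$.*

*Proof.* Consider the inspections after which the running weight is at most 1. They contain at most $\mathrm E\min\{1,H\}$ ones in expectation. Other inspections occur only if $H>1$, and $\Pr[H>1]\le\mathrm E\min\{1,H\}$. This gives the first bound.

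In the case of equality, $\Pr[A]$ is the expected weight inspected up to and including the first one, or up to the end if there is none. Hence $\Pr[A]\ge\mathrm E[H\mathbf 1_{A^c}]$. Now use $\min\{1,H\}\le\mathbf 1_A+H\mathbf 1_{A^c}$. □

Call the imagined map $\omega$ *good* if both of the following hold:

- The orienteering path has value at least $1/(12\rho)$.
- For all sites $u,v$, we have $\Pr_{\omega'\sim(O,r^L)}[\operatorname{dist}_{\omega'}(u,v)\le\operatorname{dist}_\omega(u,v)]\ge2\delta$.

**Lemma 6.** *In a promising round, $\omega$ is good with probability at least $1/13$.*

*Proof.* Run $\pi^*$ on $\hat X\cap Z$, stopping it if it makes an observation that its prior excludes. Let $S^*$ be the set of sites it visits within its first $\Delta$ units of distance. If no road of $A_h\cap Y\cap Z$ is incident to $S^*$, then $\pi^*$ visits the same sites within this distance on $X\cap Z$.

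For each $h$, apply Lemma 5 to the bits $\mathbf 1[e\in Y\cap Z]$, with weights $p_e$, as the run encounters the roads of $A_h$. Averaging over $h$ gives
$$\tfrac12\le\Pr[C^*\le\Delta]\le\Pr[t\in S^*]+2\,\mathrm EF(S^*)\le3\,\mathrm Ef(S^*).$$
Since $f\le1$, we have $f(S^*)\ge1/12$ with probability at least $1/11$. The map $\omega$ can be coupled to contain $\hat X\cap Z$. Thus the first condition holds with probability at least $1/11$.

A random variable $U$ with distribution function $\Phi$ satisfies $\Pr[\Phi(U)<a]\le a$. The second condition therefore fails for a given pair with probability at most $2\delta$, and for some pair with probability at most $N^2\delta=1/100$. Finally, $1/11-1/100>1/13$. □

**Lemma 7.** *Fix a good $\omega$, and let $\hat S$ be the set of sites visited when the round is run on $\hat X$. Then $\mathrm Ef(\hat S)\ge\gamma/2$.*

*Proof.* First let the round run without its distance limit and without stopping at $t$. Fix a planned site $v_i$. For each hop $a$ on its tree path, let $u_a(O)$ be the probability, under $(O,r^L)$, that the endpoints of $a$ are within its budget of each other. As observations accumulate, consider
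$$M=\prod_a\big(u_a(O)-\delta\big)_+^{1/L}.$$
Initially $M\ge\delta^{d/L}$, and always $M\le1$.

When one road is observed, each factor is a nondecreasing function of its state. By Lemma 1, no factor decreases in expectation. Nonnegative nondecreasing functions of one bit are positively correlated, so $M$ is a submartingale. If SEEK gives up on one of these hops, then $M=0$ at that moment, by Lemma 3. Stopping there shows that $v_i$ is reached with probability at least $\delta^{d/L}$.

By monotonicity and submodularity, any set $S$ containing $s$ satisfies
$$f(S)\ge\sum_{i\ge1:\ v_i\in S}\big(f(\{v_0,\dots,v_i\})-f(\{v_0,\dots,v_{i-1}\})\big).$$
Also $f(\{s\})=0$, since the roads at $s$ have been observed. The expected value of the visited set is therefore at least $\delta^{d/L}/(12\rho)=\gamma$.

Next we bound the distance. Each step of the planned path lies between the endpoints of at most $b-1$ hops for each digit position. The hop budgets thus sum to at most $db\xi\Delta$. By Lemma 4, a hop and its return cost at most $\kappa+1$ times its budget in expectation. By Markov's inequality, the distance exceeds $B\Delta$ with probability at most $\gamma/2$.

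Imposing the limit therefore loses at most $\gamma/2$. Stopping at $t$ loses nothing, because $f$ then equals 1. □

The *progress* of a round is the indicator that it reaches $t$, plus the decrease in the entropy of the posterior over templates, measured in nats. Every round has nonnegative expected progress.

**Lemma 8.** *On the true map, a promising round has expected progress at least $\gamma/312$.*

*Proof.* Run the round on $X$ and on $\hat X$ with the same random choices. Let $q$ be the probability that their observations differ. This happens exactly when the run on $\hat X$ observes a road of $A_h\cap Y$. Lemma 5, applied to the bits $\mathbf 1[e\in Y]$, gives $\mathrm EF(\hat S)\le2q$. Together with Lemmas 6 and 7, this yields
$$\gamma/26\le\mathrm Ef(\hat S)\le\Pr[\text{the true run reaches }t]+3q.\tag{2}$$

Draw another template $h'\sim w$ independently. Run the round for $h'$ with the same past observations, the same $Y$ on unobserved roads, and the same random choices. Suppose the run for $h$ first differs from the reference run at a road $e$. With probability at least $1/2$, template $h'$ agrees with $\hat E$ on $e$. In that case the runs for $h$ and $h'$ differ at $e$ or earlier. So these two runs differ with probability at least $q/2$.

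At their first difference, one run sees an open road that is absent from the other's template, and so rules that template out. By symmetry, the run for $h$ rules out $h'$ with probability at least $q/4$.

Let $w'$ be the new posterior. The expected decrease in entropy is
$$\mathrm E\,\mathrm{KL}(w'\|w)\ge\mathrm E[-\ln w(\operatorname{supp}w')]\ge\mathrm E[1-w(\operatorname{supp}w')]\ge q/4.$$
Hence the right side of (2) is at most 12 times the expected progress. □

**Theorem 3.** *Fix $\epsilon>0$. There is an absolute constant $c$ such that, for every instance of Section 3 and every $L\ge1$, HEDGE runs in polynomial time and has expected cost*
$$O\big(N^{c/\sqrt L}\,\log^{3+\epsilon}N\,(1+\log n)\big)\cdot\mathrm{OPT}(p^L).$$
*The factor is polylogarithmic for $L\ge\log^2N$.*

*Proof.* Let $a_j$ be the probability that the trip is unfinished after all rounds with budget $2^j$, and put $a_{-1}=1$. Let $a_j^*=\Pr[C^*>2^j]$.

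Each of these rounds is started with probability at least $a_j$. It is started without being promising with probability at most $2a_j^*$. The total expected progress of these rounds is at most $a_{j-1}(1+\ln n)$, because the trip finishes at most once and the entropy lies in $[0,\ln n]$. Lemma 8 gives
$$R\,\frac{\gamma}{312}\,(a_j-2a_j^*)\le a_{j-1}(1+\ln n).$$
By the choice of $R$, it follows that $a_j\le a_{j-1}/4+2a_j^*$.

Put $J=\lceil\log W\rceil$ and $\Sigma=\sum_{j=0}^{J+1}2^ja_{j-1}$. Since $\sum_j2^ja_j^*\le2\,\mathrm EC^*$, we obtain
$$\Sigma\le1+\Sigma/2+8\,\mathrm EC^*.$$
Thus $\Sigma\le18\,\mathrm{OPT}(p^L)$. A round with budget $2^j$ costs at most $2B\cdot2^j$, and the final search costs at most $2^{J+1}$. The expected cost is therefore at most $2BR\Sigma$, plus the sampling error.

It remains to evaluate
$$BR=O\big(\kappa\,\delta^{-2d/L}\,b\,d\,\xi\,(1+\log n)\big).$$
Since $d\le2\sqrt L$, we have $\kappa\delta^{-2d/L}=O(N^{O(1/\sqrt L)})$. Also $b=O(N^{1/\sqrt L})$ and $d\xi=O(\log^{3+\epsilon}N)$. These bounds give the stated factor and show that the number of rounds is polynomial. Each round computes a posterior, runs the orienteering algorithm once, and calls SEEK fewer than $N$ times. □

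## 6 GUARANTEES IN THE SAME WEATHER

The benchmarks are monotone and bounded as functions of the failure rate, so they cannot jump sharply at many rates. For $M>1$, call $\lambda$ *log-uniform on $[1,M]$* if $\ln\lambda$ is uniform on $[0,\ln M]$. Below, the traveler knows $\lambda$, and both the traveler and the benchmark face the survival probabilities $p^\lambda$.

**Corollary 1.** *Fix $k\ge1$ and $\alpha,\beta\in(0,1)$, and consider any instance with $W\le N^k$. Each of the following holds for a polynomial-time policy with probability at least $1-\beta$ over $\lambda$.*

1. *If $n=1$ and $\lambda$ is log-uniform on $[1,M]$, for a suitable constant $M=M(k,\alpha,\beta)$, then the expected cost is $O(N^\alpha)\,D(p^\lambda)$.*
2. *If $n=1$ and $\lambda$ is log-uniform on $[1,N]$, then the expected cost is at most $(\log N)^{O(k/\beta)}D(p^\lambda)$.*
3. *For any $n$, if $\lambda$ is log-uniform on $[1,N]$, then the expected cost is at most $(\log N)^{O(k/\beta)}(1+\log n)\,\mathrm{OPT}(p^\lambda)$.*

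*Proof.* Let $C(\lambda)$ be either $D(p^\lambda)$ or $\mathrm{OPT}(p^\lambda)$. Both lie in $[1,2W]$ and are nondecreasing in $\lambda$. For $\mathrm{OPT}$, this holds because a traveler can simulate worse weather by discarding open roads at random.

For $L>1$, put $\phi(u)=\ln C(L^u)$ and $K=\ln M/\ln L$. Then
$$\int_0^K\big(\phi(u+1)-\phi(u)\big)\,du=\int_K^{K+1}\phi-\int_0^1\phi\le\ln(2W).$$
The integrand on the left is nonnegative. By Markov's inequality, with probability at least $1-\beta$,
$$C(L\lambda)\le(2W)^{1/(\beta K)}\,C(\lambda).$$

For (1), take $L=2/\alpha$ and $K=2k/(\alpha\beta)$, and apply Theorem 2. For (2) and (3), take $M=N$ and $L=\log^2N$. Then $(2W)^{1/(\beta K)}\le L^{(k+1)/\beta}$, and Theorems 2 and 3 apply. □

## 7 CONCLUSION

For independent failures on undirected networks, the worst-case ratio between a traveler's cost and that of a clairvoyant in $L$-fold weather is $N^{1/L}$, up to a factor $O((\log N)^{1/L})$. A polynomial-time policy attains this bound. Combined with the hedging idea of Lim, Hsu and Lee, the same procedure handles correlated templates with independent failures, at a polylogarithmic loss in both cost and failure rate.

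Several questions remain. We do not know whether the exponent $O(1/\sqrt L)$ in Theorem 3 can be improved to $O(1/L)$. Our noise only closes roads, whereas the grid experiment of [8] also lets noise reopen roads that a template blocks. Theorem 3 does not cover that case. Finally, our sample sizes were chosen for the proofs, and we have not evaluated the policies empirically.
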